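\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\Z{\mathbb Z}\def\P{\mathbb P}\def\E{\mathbb E}
\def\Q{\mathbb Q}\def\W{\mathbb W}\def\T{\mathbb T}
\def\F{\mathscr F}\def\NN{\mathscr N}\def\Sol{\mathscr S}
\def\K{\mathscr K}\def\RR{\mathscr R}\def\D{\mathscr D}
\def\d{{\rm d}}\def\e{{\rm e}}\def\vv{\varepsilon}\def\si{\sigma}
\def\DD{\Delta}\def\LL{\Lambda}\def\<{\langle}\def\>{\rangle}

\title{\bf Stochastic Flow for Reaction Diffusion Equations with Lipschitz
Coefficients and Application to Anticipating Initial Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that the reaction diffusion equation on $[0,1]$ driven by multiplicative
space-time white noise, with a Lipschitz drift and a bounded Lipschitz noise
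coefficient $\si$, generates a measurable stochastic flow, which solves the
equation for all initial times and values outside one null set. The flow is
H\"older continuous at every state reached from an earlier time. It is continuous
everywhere if $\si$ is $C^1$ or has a small Lipschitz constant, though not in
general. As an application, the $L^1$ transportation cost inequality is
characterized for solutions whose initial value depends arbitrarily on the noise.
\end{abstract}

\section{Introduction}

Let $E:=C_0([0,1])$ be the space of continuous functions vanishing at $0$ and $1$,
with the uniform norm $\|\cdot\|$, and let $W$ be a space-time white noise on a
complete filtered probability space $(\Omega,\F,\F_t,\P)$. We study the scalar
equation
\begin{equation}\label{EQ}
\d u_t(x)=\tfrac12u_t''(x)\d t+b(u_t(x))\d t+\si(u_t(x))W(\d t,\d x),\qquad u_t\in E,
\end{equation}
under the following assumption.
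\begin{itemize}
\item[{\bf(H)}] $b$ and $\si$ are Lipschitz functions on $\R$, and $\si$ is bounded.
\end{itemize}
Let $P_t$ and $p_t(x,y)$ be the Dirichlet heat semigroup and kernel. By \cite{W},
for any $s\ge0$ and $\F_s$-measurable initial value $\xi$ there is a unique adapted
solution $u=u^{s,\xi}$:
\begin{equation}\label{MILD}
u_t(x)=P_{t-s}\xi(x)+\int_s^tP_{t-r}b(u_r)(x)\d r
+\int_s^t\!\!\int_0^1p_{t-r}(x,y)\si(u_r(y))W(\d r,\d y).
\end{equation}
Since $u^{s,f}$ is defined only up to a null set depending on $(s,f)$, one cannot
substitute for $f$ an initial value which anticipates the noise. This calls for a
\emph{stochastic flow}: a measurable map $(\omega,s,t,f)\mapsto\phi_{s,t}f\in E$ such
that $\phi_{s,\cdot}f=u^{s,f}$ a.s.\ for each $(s,f)$, and, outside one null set,
$$\phi_{s,s}={\rm id},\qquad \phi_{r,t}=\phi_{s,t}\circ\phi_{r,s}\quad
\text{for all }0\le r\le s\le t.$$
We do not include continuity in this definition.

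In finite dimensions, flows for Lipschitz coefficients come from Kolmogorov's
criterion. In infinite dimensions this tool is lost, and even linear equations may
have no flow; see \cite{GP}. Flows have been constructed for additive or linear
noise, see \cite{F,MZZ,GP}, and \cite{BM,AJRS} for space-time white noise.
Anticipating initial values were treated by anticipating calculus in \cite{Ti,MZ}.
For nonlinear $\si$, Hairer and Pardoux \cite{HP} gave a pathwise solution theory on
the circle when $b\in C^2$ and $\si\in C^5$, and observed that it yields only local
solutions and not a flow. Esquivel and Weber \cite{EW} have now obtained a flow for
the Allen--Cahn equation with multiplicative noise by a pathwise method; see their
paper for the history of the problem. Expansions of the kind used in \cite{HP} need
several derivatives of $\si$, and are not available under {\bf(H)}.

Our starting point is the work of Wang and Zhang \cite{WZ}. Building on \cite{SZ},
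they showed under {\bf(H)} that, when $u_0$ is independent of $W$, the law of the
solution satisfies Talagrand's transportation cost inequality (TCI) exactly when the
law of $u_0$ does. Their key estimate
$$\E\sup_{t\le T}\|u^{0,f}_t-u^{0,g}_t\|^2\le c\|f-g\|^2$$
concerns one pair $(f,g)$ at a time. To dispense with independence, we look for
estimates which hold almost surely for all initial values at once. We obtain the
following under {\bf(H)}.
\begin{itemize}
\item A stochastic flow exists. All its trajectories solve \eqref{EQ}, the stochastic
integral being a limit of Riemann sums. The map $\phi_{s,t}$ is H\"older continuous,
with a random exponent, at every point of $\phi_{r,s}(E)$, $r<s$. Thus a
discontinuity can only be created at the initial instant (Theorem \ref{T1}).
\item The flow is jointly continuous if the local oscillation of $\si'$ is below an
absolute constant. This covers every $\si\in C^1$, and every Lipschitz $\si$
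multiplied by a small noise intensity (Theorem \ref{T2}).
\item For an initial value depending on $W$ in any way, the equivalence of \cite{WZ}
holds for the $L^1$ Wasserstein distance (Theorem \ref{T3}), while it may fail for
the quadratic one.
\end{itemize}
An example shows that at large noise intensity continuity can be lost, so that the
first two statements cannot be merged. We do not claim uniqueness among all paths
which solve \eqref{EQ} in the sense of Riemann sums.

The difficulty is that the problem is critical. At accuracy $\e^{-m}$, the image of a
ball under the heat semigroup has about $\exp(m^{3/2})$ distinguishable elements. For
a Lipschitz constant $K$, the available bound on the probability that two given
solutions separate by a factor $\e^m$ is $\exp(-cK^{-2}m^{3/2})$, of the same order.
To get around this, we encode solutions with finitely many bits. On short time
intervals this gives random nets whose size is governed by an absolute constant $A$,
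but whose probability of missing a given solution is governed by an arbitrarily large
constant $B$. An induction over time scales then shows that the nets catch all
solutions at once.

Several ideas are borrowed. The coding combines the squeezing property from the theory
of attractors \cite{L} with the adaptive quantizers of control theory \cite{BL}. The
flow is obtained by closing a countable family of paths, as for the Brownian web
\cite{FINR}. The example uses randomized shifts, as in Gaussian multiplicative chaos
\cite{Sh}.

Section 2 contains the general estimate. We use it to construct the flow in Section 3
and to prove its continuity in Section 4. Section 5 treats the TCI, and Section 6
gives the example.

\section{A general estimate}

We write $C$ for absolute constants and $C'$ for constants depending on fixed
parameters; both may change from line to line. Let $\<\cdot,\cdot\>$ and $|\cdot|_2$ be
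the $L^2$ inner product and norm, and put $\|X\|_p:=(\E|X|^p)^{1/p}$,
$\|X\|_{p|s}:=\E(|X|^p|\F_s)^{1/p}$. With $p_t:=0$ for $t\le0$ and
$d:=|t-t'|^{1/2}+|x-x'|$, we have the standard bounds
\begin{gather}
\big(p_t+\sqrt t\,|\partial_xp_t|+t|\partial_tp_t|\big)(x,y)
\le Ct^{-1/2}\e^{-|x-y|^2/(4t)},\quad 0<t\le1,\label{HK1}\\
\int_\R\!\int_0^1|p_{t-r}(x,y)-p_{t'-r}(x',y)|^2\d y\,\d r\le Cd.\label{HK2}
\end{gather}
For $\tau\in(0,1]$, a \emph{$\tau$-weight} is a function $w>0$ on $[0,1]$ such that
$\log w$ is $\tau^{-1/2}$-Lipschitz. Let $\|f\|_w:=\|f/w\|$. By \eqref{HK1},
\begin{equation}\label{HK3}
\|P_tf\|_w+\sqrt t\,\|\partial_xP_tf\|_w+t\|\partial_tP_tf\|_w\le C\|f\|_w,
\quad 0<t\le\tau.
\end{equation}

\begin{lem}\label{L1}
Let $J=[s,s+\tau]$, let $w$ be a $\tau$-weight, and let $g$ be bounded and
predictable. Put $N_t(x):=\int_s^t\int_0^1p_{t-r}(x,y)g_r(y)W(\d r,\d y)$ and
$$[N]_w:=\sup_{t,t'\in J,\ |x-x'|\le\sqrt\tau}
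\frac{|N_t(x)-N_{t'}(x')|}{w(x)(d/\sqrt\tau)^{1/8}}\ \ge\ \sup_J\|N_t\|_w.$$
There is an absolute constant $C_0$ such that for $p\ge48\vee\log(1/\tau)$,
$$\big\|[N]_w\big\|_{p|s}\le C_0\sqrt p\,\tau^{1/4}\big\|\sup_J\|g_t\|_w\big\|_{p|s}.$$
\end{lem}

\begin{proof}
Let $k(r,y):=p_{t-r}(x,y)-p_{t'-r}(x',y)$. By \eqref{HK1},
$\int_J\int k^2w^4\le C\sqrt\tau\,w(x)^4$. With \eqref{HK2} and the Schwarz inequality
this gives $\int_J\int k^2w^2\le C\sqrt\tau\,w(x)^2(d/\sqrt\tau)^{1/2}$. The
Burkholder--Davis--Gundy (BDG) inequality holds with constant $2\sqrt p$ \cite{CK}, so
$$\|N_t(x)-N_{t'}(x')\|_{p|s}\le C\sqrt p\,\tau^{1/4}w(x)(d/\sqrt\tau)^{1/4}
\big\|\sup_J\|g_t\|_w\big\|_{p|s}.$$
Apply parabolic dyadic chaining on $J\times V$, where $V$ is an interval of length
$1\wedge2\sqrt\tau$. Level $i$ has at most $C8^i$ pairs of neighbours, and contributes
a factor $2^{i/8}(C8^i)^{1/p}2^{-i/4}\le C2^{-i/16}$, which is summable. Taking the
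maximum over $C\tau^{-1/2}$ intervals $V$ costs $(C\tau^{-1/2})^{1/p}\le C$.
\end{proof}

We allow initial values in $C([0,1])$ in \eqref{MILD}. A solution \emph{with boundary
value $M\in\R$} is defined by adding $M(1-P_{t-s}1)$ to the right side of \eqref{MILD}.

\begin{lem}\label{L2}
Let $u,\tilde u$ be solutions with the same Lipschitz $\si$, Lipschitz drifts
$b\le\tilde b$ and boundary values $M\le\tilde M$. Then, a.s.\ on
$\{u_s\le\tilde u_s\}$, we have $u_t\le\tilde u_t$ for all $t\ge s$.
\end{lem}

\begin{proof}
Condition on $\F_s$. For $M=\tilde M=0$ and data in $E$, this is the comparison theorem
of \cite{DP}, in which the drifts may depend on $x$. In general, multiply both initial
values by a cutoff at the boundary, and replace the boundary values by the additional
drifts $M(1-P_\vv1)/\vv\le\tilde M(1-P_\vv1)/\vv$. We have
$\vv^{-1}\int_0^tP_r(1-P_\vv1)\d r\to1-P_t1$ boundedly on $(0,1)$. By Gronwall's
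inequality the approximating solutions converge in $L^2(\Omega\times[0,1])$ at each
time, and the order is preserved.
\end{proof}

In the rest of this section we assume, for some $K,R\ge1$:
\begin{itemize}
\item[{\bf(H$_R$)}] $b$ and $\si$ are $K$-Lipschitz and vanish outside $(-R,R)$.
\end{itemize}
The constants $\pm R$ are then solutions with boundary values $\pm R$. By Lemma
\ref{L2}, the ball $\bar E_R:=\{f\in C([0,1]):\|f\|\le R\}$ is invariant. Under
{\bf(H$_R$)}, a \emph{solution} always means $u^{s,\xi}$ with deterministic $s$ and an
$\F_s$-measurable $\xi\in\bar E_R$. Let $\pi_Rf:=(-R)\vee f\wedge R$ and
$$\mathscr B_\tau:=\{\psi\in H_0^1(0,1):|\psi'|_2\le2\tau^{-1/2}\}.$$

\begin{lem}\label{L3}
Let $u,v$ be solutions on $J=[s,s+\tau]$, and put $z:=u-v$, $D_t:=z_t-P_{t-s}z_s$,
$Z:=\sup_J\|z_t\|$. There are absolute constants $c_0,C_1>0$ with
$C_1\sqrt{c_0}\le1/32$ such that the following hold for $\tau\le\tau_0(K)$.
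\begin{itemize}
\item[$(1)$] If $w$ is a $\tau$-weight and
$48\vee\log(1/\tau)\le p\le c_0K^{-2}\tau^{-1/2}$, then
$$\big\|\sup_J\|D_t\|_w\big\|_{p|s}\le C_1K\sqrt p\,\tau^{1/4}\|z_s\|_w.$$
\item[$(2)$] If $n\in\mathbb N$ and $1\le p\le c_0K^{-2}(n/\tau)^{1/2}$, then
$\|Z\|_{p|s}\le\e^{n/32}\|z_s\|$.
\item[$(3)$] For any $B\ge1$, $\tau\le\tau_0(K,B)$ and $p=B\tau^{-1/2}$, the uniform
distance satisfies
$$\big\|{\rm dist}(z_{s+\tau},\|z_s\|\mathscr B_\tau)\big\|_{p|s}\le\|z_s\|/32.$$
\end{itemize}
\end{lem}

\begin{proof}
(1) The variable $X:=\sup_J\|D_t\|_w$ is bounded. By Lemma \ref{L1} and \eqref{HK3},
$\|X\|_{p|s}\le CK\sqrt p\,\tau^{1/4}(\|z_s\|_w+\|X\|_{p|s})$. For small $c_0$ the last
term is absorbed.

(2) Split $J$ into $n$ equal parts, and apply (1) on each with $w=1$ and the largest
admissible $p$. Since $P_t$ is a contraction, each part multiplies the $L^p$ norm of
the running supremum of $\|z_t\|$ by at most $33/32$.

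(3) We measure all quantities in units of $\|z_s\|$. By (2),
$\|Z\|_{q|s}\le C'(K,\beta)$ whenever $q\le\beta\tau^{-1/2}$. Let $N$ be the stochastic
convolution of $g:=\si(u)-\si(v)$, and $F:=N_{s+\tau}$. Then
$$\|z_{s+\tau}-P_\tau z_s-F\|\le K\tau Z,\qquad|(P_\tau z_s)'|_2\le\tau^{-1/2},\qquad
\big\|[N]_1\big\|_{2p|s}\le C'(K,B).$$
For $\eta\in(0,1)$ let $n:=\lceil\eta^{-1}\tau^{-1/2}\rceil$, and let $\bar F$ be the
linear interpolation of $F$ on $n^{-1}\Z$. Then $\|F-\bar F\|\le\eta^{1/8}[N]_1$. For
a step function $\varphi$ on this grid with $|\varphi|_2=1$,
$$\<\varphi,\bar F'\>=\int_J\!\int_0^1k_{s+\tau-r}(y)g_r(y)W(\d r,\d y),\qquad
k_t(y):=\<\varphi,\partial_xp_t(\cdot,y)\>.$$
The sine expansion of $p_t$ gives
$\int_0^\infty|k_t|_2^2\d t=\sum_{j\ge1}\<\varphi,\sqrt2\cos(j\pi\cdot)\>^2\le1$. Hence
$\|\<\varphi,\bar F'\>\|_{q|s}\le2\sqrt q\,K\|Z\|_{q|s}$ for $q\ge2$. The unit sphere of
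step functions has a $\frac12$-net with at most $5^n$ points. Taking $q=2p+n$ we obtain
$$\big\||\bar F'|_2\big\|_{2p|s}\le4\cdot5^{n/q}\sqrt q\,K\|Z\|_{q|s}
\le C'(K,B,\eta)\tau^{-1/4}.$$
The function $P_\tau z_s+\bar F1_{\{|\bar F'|_2\le\tau^{-1/2}\}}$ belongs to
$\mathscr B_\tau$, and its distance from $z_{s+\tau}$ is at most
$$K\tau Z+\eta^{1/8}[N]_1+\tau^{1/2}|\bar F'|_2[N]_1.$$
The conditional $L^p$ norm of this sum is at most
$C'(K,B)\eta^{1/8}+C'(K,B,\eta)\tau^{1/4}$. Choose first $\eta$ and then $\tau$ small.
\end{proof}

A \emph{net at time $t$} is a finite family of $\F_t$-measurable random elements of
$\bar E_R$. Put
$$\Theta(\DD,m):=m^{3/2}\DD^{-1/2},\qquad m_\DD:=\lceil\DD^{-1/20}\rceil,\qquad
w_a(x):=\e^{|x-a|/\sqrt\DD}.$$

\begin{lem}\label{L4}
There are an absolute constant $A$ and an integer $m_0=m_0(R)\ge10$ with the following
property. Let $B\ge1$ and $\DD\le\DD_0(K,R,B)$. For $t\ge\DD$, integers $m\ge m_0$ and
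$a\in[0,1]$, there are nets $\NN(t,\DD,m)$ and $\NN_a(t,\DD)$ at time $t$ with
$$\log\#\NN(t,\DD,m)\le A\Theta(\DD,m),\qquad\log\#\NN_a(t,\DD)\le\DD^{-1/7},$$
such that every solution $u$ started by time $t-\DD$ satisfies
\begin{align*}
\P\Big(\min_{g\in\NN(t,\DD,m)}\|u_t-g\|>\e^{-m}\Big)&\le\e^{-B\Theta(\DD,m)},\\
\P\Big(\min_{g\in\NN_a(t,\DD)}\|u_t-g\|_{w_a}>\e^{-m_\DD}\Big)&\le\e^{-B\Theta(\DD,m_\DD)}.
\end{align*}
\end{lem}

\begin{proof}
(1) We first describe the coding. Let $m\tau\le\DD$, let $w\ge1$ be a $\tau$-weight,
and put $U:=\{w\le2R8^m\}$. Suppose that a finite set $\Psi\subset C([0,1])$ and
$p\ge1$ satisfy
\begin{equation}\label{SQ}
\Big\|\min_{\psi\in\Psi}\|(z_{r+\tau}-\ell\psi)1_U\|_w\Big\|_{p|r}\le\ell/16
\end{equation}
for any difference $z$ of solutions on $[r,r+\tau]$ and any positive $\F_r$-measurable
$\ell\ge\|z_r\|_w$.

Let $r_i:=t-(m-i)\tau$. A \emph{code} is a sequence $(\ell_i,\psi_i)_{0\le i<m}$ with
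$\ell_i\in2^\Z\cap[8^{-m},4R]$ and $\psi_i\in\Psi$. It determines
$$g_0:=0,\qquad g_{i+1}:=\pi_R\big(u^{r_i,g_i}_{r_{i+1}}+\ell_i\psi_i\big).$$
The net consists of the outputs $g_m$ of all deterministic codes. For $m\ge m_0(R)$
there are at most $(4m\#\Psi)^m$ of them.

Given $u$, choose a random code as follows. Put
$\epsilon_i:=\|u_{r_i}-g_i\|_w\vee8^{-m}$, take $\ell_i\in[\epsilon_i,2\epsilon_i)$, and
let $\psi_i$ be the first minimizer in \eqref{SQ} for $z=u-u^{r_i,g_i}$. Then $g_i$ is
$\F_{r_i}$-measurable. By pathwise uniqueness, $g_m$ a.s.\ equals the member of the net
indexed by the realized code. The map $\pi_R$ does not increase the error, and outside
$U$ the weighted error is at most $8^{-m}$. Thus
$\|\epsilon_{i+1}\|_p\le\|\epsilon_i\|_p/8+8^{-m}$, and
$\|\epsilon_m\|_p\le(R+2)8^{-m}$. Since $\e^2<8$, Markov's inequality gives
$\P(\epsilon_m>\e^{-m})\le\e^{-mp}$ for $m\ge m_0(R)$.

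(2) For $\NN(t,\DD,m)$ take $w=1$, $\tau=\DD/m$ and $p=B\tau^{-1/2}$. By \cite{BS}, the
unit ball of $H_0^1(0,1)$ is covered by $\e^{C/\vv}$ uniform balls of radius $\vv\le1$.
So $\mathscr B_\tau$ has a $\frac1{32}$-net $\Psi$ with $\log\#\Psi\le C\tau^{-1/2}$, and
\eqref{SQ} follows from Lemma \ref{L3}(3). Finally $mp=B\Theta(\DD,m)$ and
$m\log(4m\#\Psi)\le C\Theta(\DD,m)$.

(3) For $\NN_a(t,\DD)$ take $w=w_a$, $m=m_\DD$, $p=B(m/\DD)^{1/2}$, and define
$\tau\le\DD/m$ by $p=c_0K^{-2}\tau^{-1/2}$. Now $U$ is an interval of length at most
$6m\sqrt\DD$. By \eqref{HK3}, $P_\tau z_r/(\ell w)$ is bounded by $C$ and is
$C\tau^{-1/2}$-Lipschitz. On $U$, such functions have a $\frac1{32}$-net whose
cardinality has logarithm at most $C(1+|U|\tau^{-1/2})\le C'm^{3/2}$. Multiply it by
$w$ to get $\Psi$. Then \eqref{SQ} follows from Lemma \ref{L3}(1), and
$\log\#\NN_a\le C'm_\DD^{5/2}\le\DD^{-1/7}$ for small $\DD$.
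\end{proof}

Fix $T>0$ and an integer $k$ with $c_0K^{-2}\sqrt k\ge4(A+1)$. From now on the nets are
those for $B:=2^{3k+2}A+1$, the number $\DD$ is a negative power of $2$, and
$$\T(\DD,m):=\big(2^{-16m}k^{-1}\DD\,\Z\big)\cap[2\DD,T].$$
The point of the next result is that $\DD_*$ does not depend on the solutions.

\begin{thm}\label{T0}
Assume {\bf(H$_R$)}. There is a random variable $\DD_*>0$ such that, for any two
solutions $u,v$, the following hold a.s.\ for all $\DD\le\DD_*$, $m\ge m_0$ and
$t\in\T(\DD,m)$ such that $u$ is started by time $t-2\DD$.
\begin{itemize}
\item[$(a)$] Some $g\in\NN(t,\DD,m)$ satisfies $\|u_t-g\|\le2\e^{-m}$.
\item[$(b)$] For such $g$, $\|u-u^{t,g}\|\le\e^{-m/2}$ on $[t,t+\DD/k]$. If $v$ is
started by time $t$ and $\|u_t-v_t\|\le\e^{-m}$, then $\|u-v\|\le\e^{-m/2}$ on
$[t,t+\DD/k]$.
\item[$(c)$] If $t\in\DD\Z$ and $v$ is started by time $t-2\DD$, then for
$r\in[t,t+\DD]$,
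\begin{gather}
\|u_r-P_{r-t}u_t\|\le C\DD^{1/8},\label{LOC1}\\
\|u_r-v_r\|\le(1+C\DD^{1/8})\|u_t-v_t\|+C\e^{-m_\DD}.\label{LOC2}
\end{gather}
\end{itemize}
\end{thm}

\begin{proof}
(1) Write $\Theta=\Theta(\DD,m)$. Consider the following properties of the nets, for
all $m\ge m_0$, $t\in\T(\DD,m)$ and $a\in\sqrt\DD\,\Z\cap[0,1]$.
\begin{itemize}
\item[(G1)] For $g\in\NN(t,\DD,m)$ and $g^\pm:=\pi_R(g\pm3\e^{-m})$, we have
$\|u^{t,g^+}-u^{t,g^-}\|\le\e^{-m/2}$ on $[t,t+\DD/k]$.
\item[(G2)] For $g\in\NN(t-\DD,\DD/2,2^{2k+1}m)$, the function $u_t^{t-\DD,g}$ is within
$\e^{-m}$ of $\NN(t,\DD,m)$. If $m=m_\DD$, it is also within $\e^{-m}$ of
$\NN_a(t,\DD)$ in the norm $\|\cdot\|_{w_a}$.
\item[(G3)] Let $t\in\DD\Z$ and $g,h\in\NN_a(t,\DD)$. Put
$g_\pm:=\pi_R(g\pm2\e^{-m_\DD}w_a)$, define $h_\pm$ likewise, and let
$z:=u^{t,g_+}-u^{t,h_-}$. Then for $r\in[t,t+\DD]$,
$$\|u_r^{t,g_\pm}-P_{r-t}g_\pm\|\le\DD^{1/8},\qquad
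\|z_r-P_{r-t}z_t\|_{w_a}\le\DD^{1/8}\|z_t\|_{w_a}.$$
\end{itemize}
By Lemma \ref{L3}(2) with $n=m$ and $p=c_0K^{-2}(km/\DD)^{1/2}$, a given $g$ violates
(G1) with probability at most $(6\e^{-15m/32})^p\le\e^{-mp/4}\le\e^{-(A+1)\Theta}$. In
(G2) there are at most $\e^{(B-1)\Theta}$ elements $g$, and each requirement fails with
probability at most $\e^{-B\Theta}$. For (G3), Lemmas \ref{L1} and \ref{L3}(1) with
$p=\DD^{-1/6}$ bound each failure probability by $(C'\DD^{1/24})^p$. Hence, for small
$\DD$, the probability that something fails at level $\DD$ is at most
$$C'\DD^{-3/2}\Big(\sum_{m\ge m_0}2^{16m}\e^{-\Theta(\DD,m)}
+\exp\big[2\DD^{-1/7}-\DD^{-1/6}\big]\Big).$$
This is summable over dyadic $\DD$. By the Borel--Cantelli lemma, (G1)--(G3) hold for
all $\DD\le\DD_*$, for some random dyadic $\DD_*>0$. Below we apply Lemma \ref{L2} to
countably many pairs only, and discard the corresponding null sets.

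(2) At any level $\DD\le\DD_*$, $(a)$ implies $(b)$. Indeed, $g$, $u_t$ and $v_t$ lie
between $g^-$ and $g^+$, so Lemma \ref{L2} and (G1) apply.

By Lemma \ref{L4} and the Borel--Cantelli lemma, $(a)$ holds for the given $u$ at all
levels below some threshold, which depends on $u$. It therefore suffices to pass from
level $\DD/2$ to level $\DD\le\DD_*$. Let $t\in\T(\DD,m)$. By $(a)$ at level $\DD/2$,
some $g\in\NN(t-\DD,\DD/2,2^{2k+1}m)$ satisfies $\|u_{t-\DD}-g\|\le\exp(-2^{2k}m)$. The
times $t-\DD+i\DD/(2k)$, $0\le i<2k$, belong to $\T(\DD/2,m')$ for all $m'\ge m$, and
$u$ is started at least $\DD$ before each of them. Applying $(b)$ at these $2k$ times
to $u$ and $u^{t-\DD,g}$, we get $\|u_t-u_t^{t-\DD,g}\|\le\e^{-m}$. Now (G2) gives
$(a)$. Since $w_a\ge1$, it also shows for $t\in\DD\Z$ that $u_t$ is within
$2\e^{-m_\DD}$ of $\NN_a(t,\DD)$ in $\|\cdot\|_{w_a}$.

(3) To prove $(c)$, fix $x$ and choose $a$ with $w_a(x)\le\e$. By (2) there are
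$g,h\in\NN_a(t,\DD)$ with $g_-\le u_t\le g_+$ and $h_-\le v_t\le h_+$. These brackets
have width at most $4\e^{-m_\DD}w_a$, and $P_{r-t}w_a(x)\le C$. By Lemma \ref{L2} and
(G3),
\begin{align*}
u_r(x)&\le u_r^{t,g_+}(x)\le P_{r-t}u_t(x)+C\e^{-m_\DD}+\DD^{1/8},\\
u_r(x)-v_r(x)&\le z_r(x)\le\|u_t-v_t\|+C\e^{-m_\DD}
+\e\DD^{1/8}\big(\|u_t-v_t\|+8\e^{-m_\DD}\big).
\end{align*}
The lower bounds are symmetric.
\end{proof}

To use this theorem from an arbitrary time $s$, let $s_n$ be the least multiple of
$2^{-n}$ with $s_n\ge s+2^{1-n}$. For $2^{-n}<\DD_*$, cut $[s_n,s_{n-1}]$ into intervals
of length $2^{-n}$; there are at most three. Cover the rest of $(s,T]$ by consecutive
intervals of length $\DD_*$. We call this the \emph{partition from $s$}. Each of its
intervals $[t,t+\DD]$ has $t\in\DD\Z$ and $s+2\DD\le t\le T$.

\section{Stochastic flow for Lipschitz coefficients}

Let $e_j(x):=\sin(j\pi x)$. For $u\in C([s,\infty);E)$, $s<t_1<t_2$ and large $n$, put
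\begin{align*}
\RR_n^j(u;t_1,t_2):={}&\<u_{t_2}-u_{t_1},e_j\>
-\int_{t_1}^{t_2}\big(\tfrac12\<u_t,e_j''\>+\<b(u_t),e_j\>\big)\d t\\
&-\sum_Qe_j(x_Q)\si(u_{t_Q}(x_Q))\,W\big(Q\cap([t_1,t_2]\times[0,1])\big),
\end{align*}
where $Q=[t_Q,t_Q+4^{-n}]\times[x_Q,x_Q+2^{-n}]$ runs over the cells of the grid
$4^{-n}\Z\times2^{-n}\Z$. We call $u$ a \emph{pathwise solution} if
$\RR_n^j(u;t_1,t_2)\to0$ for all $j\ge1$ and $s<t_1<t_2$. This is the weak form of
\eqref{EQ}, with the stochastic integral given by left point Riemann sums. It makes
sense without adaptedness.

\begin{thm}\label{T1}
Assume {\bf(H)}. Then \eqref{EQ} has a stochastic flow $\phi$, depending only on $W$,
such that $\phi_{s,\cdot}\xi=u^{s,\xi}$ a.s.\ for each $s$ and each $\F_s$-measurable
$\xi\in E$. Outside one null set, the following hold.
\begin{itemize}
\item[$(1)$] For all $s\ge0$ and $f\in E$, $t\mapsto\phi_{s,t}f$ is a pathwise solution.
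\item[$(2)$] For any $\rho,T>0$ there is a random $C_*<\infty$ such that
$$\|\phi_{s,t}f-P_{t-s}f\|\le C_*(t-s)^{1/8},\qquad s\le t\le T,\ \|f\|\le\rho.$$
For $s<t$, $\phi_{s,t}$ maps bounded sets to relatively compact sets.
\item[$(3)$] For any $\rho,T,\delta>0$ there are random $C_*<\infty$ and $\gamma>0$
such that, whenever $r+\delta\le s\le T$ and $\|f\|,\|g\|\le\rho$,
$$\sup_{t\in[s,T]}\|\phi_{s,t}g-\phi_{s,t}(\phi_{r,s}f)\|\le C_*\|g-\phi_{r,s}f\|^\gamma.$$
\end{itemize}
\end{thm}

\begin{proof}
(a) Assume first {\bf(H$_R$)}, and fix $T,\delta,j$. We claim that there are random
$C_*,\gamma>0$ and a random sequence $\vv_n\to0$, not depending on the solutions or on
$s$, such that any given solutions $u,v$ started by time $s$ satisfy a.s.
\begin{equation}\label{U1}
\|u_t-P_{t-s}u_s\|\le C_*(t-s)^{1/8},\quad t\in[s,T],
\end{equation}
and, if $u$ is started by time $s-\delta$,
\begin{gather}
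\sup_{t\in[s,T]}\|u_t-v_t\|\le C_*\|u_s-v_s\|^\gamma,\label{U2}\\
\sup_{s\le t_1<t_2\le T}|\RR_n^j(u;t_1,t_2)|\le\vv_n\quad\text{when }4^{-n}<\delta.\label{U3}
\end{gather}

To get \eqref{U1}, sum \eqref{LOC1} over the intervals of the partition from $s$ which
begin before $t$. They have length at most $t-s$, and $u_r-P_{r-s}u_s\to0$ as
$r\downarrow s$.

Next fix a dyadic $\DD\le\DD_*\wedge(\delta/3)$, and put $\ell:=\DD/k$ and
$i:=\lceil T/\ell\rceil+1$. Suppose $\|u_s-v_s\|\le\e^{-m-1}$, where $m\in2^i\mathbb N$
is large. Up to the first point $r\ge s$ of $2^{-16m}\ell\Z$, \eqref{U1} gives
$\|u-v\|\le\e^{-m-1}+2C_*4^{-m}\le\e^{-m}$. Apply Theorem \ref{T0}$(b)$ at $r$, and then
at the subsequent points of $\ell\Z$. This takes at most $i$ steps and yields
$\|u-v\|\le\exp(-2^{-i}m)$ on $[s,T]$. Since solutions are bounded, \eqref{U2} follows
with $\gamma=2^{-i}$.

For \eqref{U3}, consider first a deterministic $\DD$, a time
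$t\in\frac\ell2\Z\cap[2\DD,T]$ and $g\in\NN(t,\DD,6n)$. On $I:=[t+\ell/2,t+\ell]$, the
defect $\RR_n^j(u^{t,g};\cdot,\cdot)$ is the stochastic integral of the difference
between $e_j\si(u^{t,g})$ and its value at the corner $(t_Q,x_Q)$. By \eqref{HK2},
\eqref{HK3} and Lemma \ref{L1}, the supremum of this integrand has $L^p$ norm at most
$C'\sqrt p\,2^{-n/8}$ for large $n,p$. So the BDG inequality gives
$$\Big\|\sup_{t_1,t_2\in I}|\RR_n^j(u^{t,g};t_1,t_2)|\Big\|_p\le C'p\,2^{-n/8}.$$
There are at most $\exp(C'n^{3/2})$ pairs $(t,g)$. Take $p=n^2$ and use the
Borel--Cantelli lemma. Almost surely, for each small dyadic $\DD$ and all large $n$, all
these suprema are at most $2^{-n/16}$. Now return to the random $\DD$ fixed above. By
Theorem \ref{T0}$(b)$, if $I$ meets $[s,T]$, then $u$ is within $\e^{-3n}$ of some
$u^{t,g}$ on $[t,t+\ell]$. The Brownian sheet is locally bounded, so $\RR_n^j$ is
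Lipschitz in the path, with a random constant of order $8^n$. Since $8<\e^3$ and
$\RR_n^j$ is additive in the time interval, \eqref{U3} follows.

(b) Now assume {\bf(H)}, and fix $\rho,T$. Let $U^{\pm}$ be the solutions from time $0$
with drifts $\pm|b|$ and with initial and boundary values $\pm M$. Then $\pm U^\pm-M$ is
bounded below by a stochastic convolution whose integrand is bounded by $\sup|\si|$. By
Lemma \ref{L1}, with probability tending to $1$ as $M\to\infty$, we have
$\pm U^\pm\ge\rho$ on $[0,T]\times[0,1]$. By Lemma \ref{L2}, there is thus a random
$R_*<\infty$ such that any given solution satisfies $\sup_{[s,T]}\|u_t\|\le R_*$ a.s.\
on $\{\|u_s\|\le\rho\}$.

Multiply $b$ and $\si$ by a smooth cutoff with values in $[0,1]$, equal to $1$ on
$[1-R,R-1]$ and supported in $(-R,R)$. On $\{R_*<R-1\}$ this does not change these
solutions on $[s,T]$. Hence \eqref{U1}--\eqref{U3} hold under {\bf(H)} on the event that
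the initial values have norm at most $\rho$, with random constants depending on $\rho$.

(c) Let $\D$ be a countable dense subset of $[0,\infty)\times E$. Extend $u^{s,f}$ by
$f$ on $[0,s]$. Outside one null set, the estimates of (b) hold for all $u^{s,f}$ with
$(s,f)\in\D$, for their restarts at rational times, and for all rational
$\rho,T,\delta$ and all $j$. For an arbitrary $(s,f)$, let $\Sol(s,f)$ be the set of all
limits in $C([0,\infty);E)$ of sequences $u^n:=u^{s_n,f_n}$ with
$\D\ni(s_n,f_n)\to(s,f)$.

Every such sequence is relatively compact. Indeed, it is bounded on $[0,T]$. By
\eqref{U1} and continuity, $\|u^n_t-P_{t-r}u^n_r\|\le C_*(t-r)^{1/8}$ for all
$s_n\le r\le t\le T$. So for $h>0$, $u_t^n$ is within $C_*h^{1/8}$ of $P_hu^n_{t-h}$ or of
$P_{(t-s_n)^+}f_n$. As $P_h$ is compact, the set $\{u_t^n:n\ge1,t\le T\}$ is totally
bounded. On this set $P_h$ tends uniformly to the identity as $h\to0$, which gives
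equicontinuity in time.

Thus $\Sol(s,f)$ is nonempty and closed. The distance from a given path to $\Sol(s,f)$
is the lower limit of its distances to $u^{s',f'}$ as $\D\ni(s',f')\to(s,f)$, hence is
measurable in $(W,s,f)$. By the Kuratowski--Ryll-Nardzewski theorem there is a
measurable selection $\phi_{s,\cdot}f\in\Sol(s,f)$.

Passing to the limit in \eqref{U3} and \eqref{U1} gives (1) and (2); compactness follows
from the approximation by $P_h$ above. Let $u\in\Sol(r,f)$ and $v\in\Sol(s,g)$ with
$s\ge r+\delta$. Then \eqref{U2}, with a smaller $\delta$ and a larger $\rho$, gives
$$\sup_{t\in[s,T]}\|u_t-v_t\|\le C_*\|u_s-g\|^\gamma.$$
In particular, every element of $\Sol(s,u_s)$ equals $u$ on $[s,\infty)$. This proves
the flow property and (3).

(d) It remains to identify $\phi_{s,\cdot}\xi$. Let $U$ be a solution from time $s$ with
boundary value $M>0$, continuous on $[s,\infty)\times[0,1]$. Then a.s.
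\begin{equation}\label{SW}
f\in E,\quad f<U_s\text{ on }[0,1]\quad\Longrightarrow\quad
\phi_{s,t}f\le U_t\text{ for all }t\ge s.
\end{equation}
Indeed, for rational $r>s$ close to $s$ we have $\phi_{s,r}f<U_r$ on $[0,1]$. The same
holds for the approximating solutions $u^n_r$ with $n$ large, and Lemma \ref{L2} applies
to them. There is a symmetric lower bound for $M<0$. Therefore $\phi_{s,\cdot}\xi$ lies
between the solutions with initial values $\xi\pm\vv$ and boundary values $\pm\vv$. By
Gronwall's inequality, these differ from $u^{s,\xi}_t(x)$ by $O(\vv)$ in $L^2(\P)$ at
each $(t,x)$. So $\phi_{s,\cdot}\xi=u^{s,\xi}$ a.s.
\end{proof}

\section{Continuity of the flow}

We measure the discontinuity of $\si'$ by
$$\kappa(\si):=\sup_{a\in\R}\ \lim_{\delta\downarrow0}\
\mathop{\rm ess\,osc}_{(a-\delta,a+\delta)}\si'.$$
Thus $\kappa(\si)=0$ for $\si\in C^1$, and $\kappa(\si)\le2\,{\rm Lip}(\si)$ in general.

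\begin{thm}\label{T2}
For any $\alpha\in(0,1)$ there is $\kappa_\alpha>0$, depending only on $\alpha$, with the
following property. If {\bf(H)} holds and $\kappa(\si)<\kappa_\alpha$, then a.s.\
$(s,t,f)\mapsto\phi_{s,t}f$ is continuous. Moreover, for any $\rho,T>0$ there is a
random $L_*<\infty$ such that
$$\sup_{0\le s\le t\le T}\|\phi_{s,t}f-\phi_{s,t}g\|\le\e^{-L^\alpha}$$
whenever $\|f\|,\|g\|\le\rho$, $\|f-g\|<\e^{-L}$ and $L\ge L_*$.
\end{thm}

\begin{proof}
Choose $\vv\in(0,\frac1{10})$ with $1+60\log_2(1-5\vv)>\alpha$, and put
$$\beta:=(A+1)/\vv,\qquad\kappa_\alpha:=\vv/(4C_0\sqrt\beta).$$
A smooth cutoff with values in $[0,1]$ does not increase $\kappa(\si)$. So we work under
{\bf(H$_R$)} until the last step.

(1) Let $J=[s,s+\tau]$ with $\tau$ small, and $p:=\beta\tau^{-1/2}$. We construct an
event $G_J\in\F_{s+\tau}$, not depending on the solutions, such that in the notation of
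Lemma \ref{L3},
\begin{equation}\label{ONE}
\P(G_J^c)\le\tau^2,\qquad\big\|1_{G_J}\sup_J\|D_t\|\big\|_{p|s}\le\vv\|z_s\|.
\end{equation}
By compactness there is $\delta>0$ such that $\si'$ has essential oscillation at most
$\kappa_\alpha$ on each interval of length $\delta$. Then
$F(a,c):=\si(a+c)-\si(a)=\int_0^c\si'(a+r)\d r$ satisfies
\begin{equation}\label{FF}
|F(a,c)-F(a',c')|\le\big(\kappa_\alpha+2K\delta^{-1}|a-a'|\big)|c|+K|c-c'|.
\end{equation}

Let $1/\eta$ be a large integer. Cut $[s+\eta\tau,s+\tau]\times[0,1]$ into rectangles $Q$
of duration $\eta^2\tau$ and of width between $\eta\sqrt\tau/2$ and $\eta\sqrt\tau$, with
initial corners $(t_Q,x_Q)$. Let $N^Q$ be the stochastic convolution of $1_Q$, and put
$$\zeta:=\inf\Big\{t\ge s:\Big\|\sum_Q|N_t^Q|\Big\|\ge\tau^{1/5}\Big\}\wedge(s+\tau),
\qquad G_J:=\{\zeta=s+\tau\}.$$
The weights $w_Q(x):=\e^{-|x-x_Q|/\sqrt\tau}$ satisfy $1_Q\le\e w_Q$ and
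$\sum_Qw_Q\le C\eta^{-3}$. Lemma \ref{L1} with exponent $q=\tau^{-1/20}$ gives, for fixed
$\eta$ and small $\tau$,
$$\P(G_J^c)\le C\eta^{-3}\tau^{-1/2}\big(C\eta^{-3}\tau^{1/40}\big)^q\le\tau^2.$$

Let ${\rm osc}$ denote the largest oscillation over the rectangles $Q$. By
\eqref{HK3} and Lemmas \ref{L1} and \ref{L3}(2), with $C'$ independent of $\eta$ and
$\tau$,
\begin{gather*}
\|Z\|_{2p|s}\le C'\|z_s\|,\qquad\|{\rm osc}\,v\|_{2p|s}\le C'(\eta^{1/8}+\tau),\\
\|{\rm osc}\,z\|_{2p|s}\le C'(\eta^{1/8}+\tau)\|z_s\|.
\end{gather*}
Split $g:=\si(u)-\si(v)=F(v,z)$ as $g^0+g^1+g^2$, where $g^0:=g1_{[s,s+\eta\tau]}$ and
$g^1:=\sum_Qg(t_Q,x_Q)1_Q$. We bound the three stochastic convolutions on $[s,\zeta]$.

For $g^0$, Lemma \ref{L1} on $[s,s+\eta\tau]$ and the contraction property of $P_t$ give
the bound $C'\eta^{1/4}\|z_s\|$ in $\|\cdot\|_{p|s}$. For $g^1$, the convolution equals
$\sum_Qg(t_Q,x_Q)N^Q$, and is at most $KZ\tau^{1/5}$ in absolute value. For $g^2$, apply
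Lemma \ref{L1} to $g^21_{[s,\zeta]}$. With $X:=\sup_{[s,\zeta]}\|D_t\|$, \eqref{FF} gives
$$|g^2|1_{[s,\zeta]}\le\kappa_\alpha(\|z_s\|+X)+C'(Z\,{\rm osc}\,v+{\rm osc}\,z).$$
The drift contributes at most $K\tau Z$. Altogether,
$$\|X\|_{p|s}\le\tfrac\vv4\big(\|z_s\|+\|X\|_{p|s}\big)+C'(\eta^{1/8}+\tau^{1/5})\|z_s\|.$$
Choosing first $\eta$ and then $\tau$ small, we obtain \eqref{ONE}.

(2) Almost surely, $G_J$ occurs for all sufficiently short dyadic $J\subset[0,T+1]$. Let
$t\in\DD\Z\cap[2\DD,T]$, $m\ge m_1:=m_0\vee(2/\vv)$ and $g\in\NN(t,\DD,m)$, with $g^\pm$
as in (G1). Cut $[t,t+\DD]$ into $n$ equal dyadic intervals $J$, where $m\le n<2m$.
Iterating \eqref{ONE}, with $p=\beta(n/\DD)^{1/2}$, we get
$$\Big\|1_{\cap G_J}\sup_{[t,t+\DD]}\|u^{t,g^+}-u^{t,g^-}\|\Big\|_p\le6\e^{-m+2\vv m}.$$
So the probability that all these $G_J$ occur and the supremum exceeds $\e^{-(1-4\vv)m}$
is at most $\e^{-\vv mp}\le\e^{-(A+1)\Theta(\DD,m)}$. This is summable over $g,m,t$ and
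$\DD$. After decreasing $\DD_*$, we may thus assume that all these suprema are at most
$\e^{-(1-4\vv)m}$ for $\DD\le\DD_*$. Use Theorem \ref{T0}$(a)$ with $m=\lfloor L\rfloor$
and Lemma \ref{L2}. If $u,v$ are started by time $t-2\DD$ and $L\ge m_1+1$, then
\begin{equation}\label{HOL}
\|u_t-v_t\|\le\e^{-L}\quad\Longrightarrow\quad
\sup_{[t,t+\DD]}\|u-v\|\le\e^{-(1-5\vv)L}.
\end{equation}

(3) Let $u,v$ be started by time $s$, with $\|u_s-v_s\|\le\e^{-L}$ and $L$ large. Let
$n_1:=\lceil20\log_2L\rceil$, and use the partition from $s$. On its intervals of length
at most $2^{-n_1}$, \eqref{LOC2} gives
$$\|u-v\|\le C\Big(\e^{-L}+\sum_{n\ge n_1}\exp(-2^{n/20})\Big)\le\e^{-L/2}.$$
At most $60\log_2L+4+T/\DD_*$ intervals remain, and on these we use \eqref{HOL}. By the
choice of $\vv$, for $L$ above a random threshold not depending on $u,v,s$,
\begin{equation}\label{MOD}
\sup_{[s,T]}\|u-v\|\le\exp\Big[-\frac L2(1-5\vv)^{60\log_2L+4+T/\DD_*}\Big]
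\le\e^{-L^\alpha}.
\end{equation}

Remove the cutoff as in the proof of Theorem \ref{T1}. Given $u\in\Sol(s,f)$ and
$v\in\Sol(s,g)$ with $\|f-g\|<\e^{-L}$, apply \eqref{MOD} to their approximating
sequences from a rational time $r>s$ close to $s$. Pass to the limit, and let
$r\downarrow s$. This proves the stated estimate, and shows that each $\Sol(s,f)$ is a
singleton. By the relative compactness proved earlier, $u^{s_n,f_n}$ converges to this
single element whenever $\D\ni(s_n,f_n)\to(s,f)$. Hence $\phi$ is jointly continuous.
\end{proof}

\section{TCI with anticipating initial values}

Equip $E_T:=C([0,T];E)$ with the uniform distance. Let $\W_p$ be the $L^p$ Wasserstein
distance, and $H$ the relative entropy. We say that $\mu$ satisfies $T_p$ if
$\W_p(\nu,\mu)^2\le cH(\nu|\mu)$ for some $c>0$ and all probability measures $\nu$. Let
$P^f$ be the law of $u^{0,f}$ on $E_T$, and $P^\mu:=\int P^f\mu(\d f)$. The mutual
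information $I(u_0;W)$ is the relative entropy of the joint law of $(u_0,W)$ with respect
to the product of its marginals.

\begin{thm}\label{T3}
Assume {\bf(H)}. Let $u_0$ be any $E$-valued random variable, with law $\mu$, and let
$\Pi$ be the law of the pathwise solution $(\phi_{0,t}u_0)_{t\le T}$.
\begin{itemize}
\item[$(1)$] $\Pi$ satisfies $T_1$ if and only if $\mu$ does.
\item[$(2)$] $\W_2(\Pi,P^\mu)^2\le c\,I(u_0;W)$, where $c$ depends only on $b,\si,T$.
\end{itemize}
\end{thm}

\begin{proof}
(1) By \cite[Theorem 2.3]{DGW}, a law on a separable Banach space satisfies $T_1$ if and
only if it integrates $\e^{\vv\|\cdot\|^2}$ for some $\vv>0$. This gives the necessity.

For the sufficiency, let $U^{\pm n}$ be the solutions with initial and boundary values
$\pm n$. Let $Y_n$ be the larger of the uniform norms on $[0,T]\times[0,1]$ of their
stochastic convolutions. By Lemma \ref{L1} the $Y_n$ have Gaussian tails uniformly in
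$n$. Hence $Y:=\sup_n(Y_n-n)^+$ has Gaussian tails. Gronwall's inequality gives
$\sup_{t\le T}\|U_t^{\pm n}\|\le C'(n+Y_n)$. So by \eqref{SW}, a.s.
$$\sup_{t\le T}\|\phi_{0,t}f\|\le C'(1+\|f\|+Y)\quad\text{for all }f\in E.$$
Substitute $f=u_0$ and use the Schwarz inequality.

(2) We split according to the initial value, as in \cite{WZ}. By \cite{SZ},
$\W_2(Q,P^f)^2\le cH(Q|P^f)$ with $c$ independent of $f$. Let $\Pi^f$ be the conditional
law of the solution given $u_0=f$. Then $\Pi^f$ and $P^f$ are the images, under
$W\mapsto\phi_{0,\cdot}f$, of the conditional and the unconditional law of $W$. Therefore
$\int H(\Pi^f|P^f)\mu(\d f)\le I(u_0;W)$, and the joint convexity of $\W_2^2$ finishes
the proof.
\end{proof}

In (1), $T_1$ cannot be replaced by $T_2$. Take $b=0$, $\si=1$ and
$G:=\sqrt{2/T}\int_0^T\int_0^1e_1\,\d W$. Let $G':=-G$ if $|G|\le1$, and $G':=G$
otherwise. Then $u_0:=G'e_1$ is Gaussian, so $\mu$ satisfies $T_2$. By the weak form of
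\eqref{EQ}, $(G,G')$ is a Lipschitz function of the path. Its support consists of three
pieces at positive distance from each other. Since $T_2$ passes to Lipschitz images and
implies the Poincar\'e inequality, it fails for $\Pi$.

\section{An example}

We close by showing that the restrictions in Theorem \ref{T1}(3) and Theorem \ref{T2}
cannot simply be dropped. For the coefficient $\lambda\si_0$ below, the flow is continuous
for small $\lambda$ by Theorem \ref{T2}, and discontinuous for large $\lambda$.

\begin{prp}
There are a compactly supported, everywhere differentiable $\si_0$ with bounded
derivative, and a compact set $\K\subset E$, with the following property. If $b=1$ and
$\si=\lambda\si_0$ with $\lambda$ large, then for any $T>0$, every version of
$\K\ni f\mapsto u^{0,f}\in E_T$ is a.s.\ discontinuous.
\end{prp}

\begin{proof}
By the Legendre expansion, there is an absolute $C_2\ge1$ such that any real polynomial
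$\mathsf p$ of degree less than $2n$, with coefficient vector $c$, satisfies
\begin{equation}\label{POL}
\int_{\e^{-3/2}}^{\e^{-1}}\mathsf p^2\ge C_2^{-n}|c|^2.
\end{equation}
Fix $M\ge100$ with $\e^{M/4}\ge4C_2$, and $\LL\ge2^{40}$ with $\LL^{3/20}\ge2\e C_2$. Let
$\delta\le1/40$ be chosen below. Take smooth $S,q:\R\to[-1,1]$ which change sign under
translation by $1$, such that $S=1$ on $[\delta,1-\delta]$, and
$1_{[-\delta/2,\delta/2]}\le q\le1_{[-\delta,\delta]}$ on $[-\frac12,\frac12]$. Then
\begin{equation}\label{QS}
q(a)S(a\pm\vartheta)=\pm|q(a)|,\qquad a\in\R,\ \vartheta\in[2\delta,1/2].
\end{equation}
Let $\chi_0$ be smooth with $1_{[-1,2]}\le\chi_0\le1_{[-2,3]}$. Put $\si_0(a):=0$ for
$a\le0$, and
$$\si_0(a):=\sum_{j\ge1}\chi_0(a^{-1}-Mj)\LL^{-j}S(\LL^ja),\qquad a>0.$$
The summands have disjoint supports, and $\si_0$ has the stated regularity.

Write $y:=x-\frac12$ and $\eta(y):=\e^{-My^2/2}$. Let $\chi$ be smooth with
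$1_{\{2\le My^2\le3\}}\le\chi\le1_{\{1\le My^2\le4\}}$. Let $\K_0$ consist of the functions
$$f=\chi\cdot\Big(-1+\sum_{i\ge1}(a_i+a_i'y)\eta^i\Big),\qquad|a_i|,|a_i'|\le2^{-i},$$
and let $\K:=\K_0+[-1,1]e_1$. For $f\in\K_0$ put $\bar u^f_t:=P_tf+\int_0^tP_r1\,\d r$.
Since $f\le0$, we have $\bar u_t^f\le t$. On $\{|y|\le2t\}$, $\bar u^f_t-t$ and its first
two derivatives are $O(\e^{-c/t})$ as $t\to0$, uniformly in $f$.

Let $t_j:=1/(Mj)$ and $Q_j:=\{Mj\le1/t\le Mj+1,\ |y|\le t\}$. For $j_1\ge j_0$ and
$\theta>0$, put
$$h^f:=\theta t^{-2}\sum_{j=j_0}^{j_1}q(\LL^j\bar u^f)1_{Q_j},\qquad
\d\Q^f:=\exp\Big(\int h^f\d W-\tfrac12|h^f|_2^2\Big)\d\P.$$
Here $j_0$ is a large power of $2$. Below, $o(1)$ refers to $j_0\to\infty$, uniformly in
$j_1$ and $f$.

(1) We show that under $\Q^f$ two nearby solutions separate. Let
$$\Gamma_j(t,x):=\iint_{Q_j}p_{t-r}(x,x')\,r^{-2}\,|q(\LL^j\bar u_r^f(x'))|\,\d r\,\d x'.$$
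On $Q_j$ we have $\partial_t\bar u^f\in[\frac12,2]$. So at each point of space, the times
in $Q_j$ with $q(\LL^j\bar u^f)\ne0$ have measure at most $C\delta t_j^2$. For
$|y|\le t_j/2$, those with $|q(\LL^j\bar u^f)|=1$ have measure at least $\delta t_j^2/C$.
Moreover $p_t\le t^{-1/2}$, and the kernel from $Q_j$ to $Q_{j-1}$ is at least $c(M)/t_j$.
Therefore
$$\Gamma_j\le C_3\sqrt\delta\ \text{ everywhere},\qquad
\Gamma_j\ge c_3\delta\ \text{ on }Q_{j-1},$$
with $C_3,c_3>0$ depending only on $M$. Fix $\delta$ so that
$c_3\sqrt\delta\ge64C_3\LL\delta$, and define $\theta$ by
$16C_3\lambda\theta\sqrt\delta=1$.

Let $u^\pm$ start from $f\pm\frac18\LL^{-j_1}e_1$, and let $z:=\pm(u^\pm-\bar u^f)$ for
one of the signs. Put $\ell(t):=\LL^{-j}$ on $(t_{j+1},t_j]$ for $j_0\le j<j_1$, and
$\ell(t):=\LL^{-j_1}$ on $[0,t_{j_1}]$. Let $\zeta$ be the first time $t\le t_{j_0}$ at
which $\|z_t\|\ge\ell(t)/2$, or $z_t(x)\le2\delta\ell(t)$ for some
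$(t,x)\in\bigcup_{j_0\le j\le j_1}Q_j$; set $\zeta=\infty$ if there is none. Before
$\zeta$ we have $u^\pm_t\le t+\ell(t)$, hence $|\si_0(u_t^\pm)|\le\ell(t)$, and also
$\si_0(u^\pm)=\LL^{-j}S(\LL^ju^\pm)$ on $Q_j$. By Girsanov's theorem and \eqref{QS}, for
$t\le\zeta\wedge t_{j_0}$,
$$z_t=\tfrac18\LL^{-j_1}P_te_1+\lambda\theta\sum_{j=j_0}^{j_1}\LL^{-j}\Gamma_j(t,\cdot)+N_t,$$
where $N$ is a $\Q^f$-stochastic convolution with integrand bounded by $\lambda\ell(t)$.

Apply Lemma \ref{L1} on each $[0,t_j]$ with $p=t_j^{-1/4}$. With $\Q^f$-probability
$1-o(1)$, we have $\|N_t\|\le\delta\ell(t)$ for all $t\le t_{j_0}$. The sum of the other
two terms lies in $[0,\ell(t)/4]$. On $Q_j$ it is at least $4\delta\ell(t)$, by the first
term if $j=j_1$ and by $\Gamma_{j+1}$ otherwise. Hence $\zeta=\infty$ on this event, and
\begin{equation}\label{SEP}
\Q^f\big((u^+-u^-)_{t_{j_0}}(\tfrac12)\ge4\delta\LL^{-j_0}\big)\ge1-o(1).
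\end{equation}

(2) For small $\theta$, that is for large $\lambda$, we construct a probability measure
$\nu$ on $\K_0$ with
\begin{equation}\label{SM}
\sup_{f'\in\K_0}\int\e^{\<h^f,h^{f'}\>}\nu(\d f)\le1+o(1).
\end{equation}
For $n\in\{j_0,2j_0,4j_0,\dots\}$, call $[n,2n)$ block $n$. For $i$ in block $n$, let
$\LL^{n/4}a_i$ and $\LL^{n/4}a_i'$ be standard normal variables, all independent. Put
$a_i=a_i'=0$ for $i<j_0$. Let $\mathcal A$ be the event that in every block $n$ these
normal variables are at most $2^n$ in absolute value. It has probability $1-o(1)$, and
implies $f\in\K_0$. Let $\nu$ be the law of $f$ given $\mathcal A$.

Parametrize $Q_j$ by $t=\tau_j:=1/(Mj+r)$ and $y=v\tau_j$, where
$(r,v)\in[0,1]\times[-1,1]$, so that $\d t\,\d y=t^3\d r\,\d v$. For fixed $(r,v)$, let
$X_j$ be the value of $\LL^{2j/5}\partial_x\bar u^f$ at this point. We claim that the
contribution of block $n$ to $(X_j)_{n\le j<2n}$ has covariance at least $\e^{2n}I$.

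By the method of images, on the support of $\chi$ the kernel $\partial_xp$ at this point
equals
$$\gamma_j(y-v\tau_j)\eta(y)^j\varrho(y)+O(\e^{-Mn/4}),\qquad
\varrho(y):=\e^{vy-ry^2/2}\ge\tfrac12,$$
with constants $\gamma_j\ge1$. For a unit vector $(c_j)_{n\le j<2n}$, write
$$\Phi:=\sum_jc_j\gamma_j(y-v\tau_j)\eta^j=\mathsf p_1(\eta)+y\mathsf p_2(\eta).$$
The joint coefficient vector $\mathsf b$ of $\mathsf p_1,\mathsf p_2$ has
$|\mathsf b|\ge1$. By symmetry in $y$ and \eqref{POL},
$\int\chi\varrho\Phi^2\ge c(M)C_2^{-n}|\mathsf b|^2$. Regard
$\sum_jc_j\LL^{-2j/5}X_j$ as an affine function of the coefficients $(a_i,a_i')$ of block
$n$. Its derivative in the direction $\mathsf b/|\mathsf b|$ is at least
$$c(M)C_2^{-n}-Cn\e^{-Mn/4}\ge(2C_2)^{-n}.$$
Since $\LL^{2n/5-n/4}(2C_2)^{-n}\ge\e^n$, the claim follows.

Now fix $f'$. In $\<h^f,h^{f'}\>$, replace the integrand on $Q_j$ by its sliding average
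in $y$ over a length $\LL^{-3j/5}$, and linearize the phase $\LL^j\bar u^f$ over this
length. On $\mathcal A$ the total error is at most
$C'\sum_{j\ge j_0}j^2\LL^{-j/5}=o(1)$. Apart from the factor $\theta^2t^{-4}$, each
average has the form $\int_0^1q(a+X_js)\psi(s)\d s$, where $|\psi|\le1$ and $\psi$ depends
only on $f',j,r,v$. Write $q(a)=\sum_{i\ne0}\hat q_i\e^{{\rm i}\pi ia}$. The average is at
most $F_j(X_j)$, where
$$F_j(X):=\sum_{i\ne0}|\hat q_i|\,\Big|\int_0^1\e^{{\rm i}\pi iXs}\psi(s)\d s\Big|.$$
The supremum and the Lipschitz constant of $F_j$ are bounded by a constant $C_4$ depending
only on $q$. By Plancherel's theorem, so is its $L^2(\R)$ norm.

For $j$ in block $n$, let $\tilde X_j$ be $X_j$ with the blocks $n'\ge8n$ deleted. On
$\mathcal A$ we have
$|X_j-\tilde X_j|\le C\LL^{4n/5}(4\LL^{-1/4})^{8n}\le C\LL^{-4n/5}$. Since $Mj+r\le2Mn$, we
get on $\mathcal A$
$$\<h^f,h^{f'}\>\le o(1)+2M\theta^2\int_0^1\!\!\int_{-1}^1
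\sum_{n\le j_1}n\sum_{n\le j<2n}F_j(\tilde X_j)\,\d v\,\d r.$$
To bound the exponential moment of the last term, use Jensen's inequality in $(r,v)$, and
H\"older's inequality over the three classes of $\log_2n$ modulo $3$. Within a class,
integrate over the blocks one at a time, starting with the largest. The factors belonging
to the smaller blocks of the class do not depend on block $n$.

Given the other blocks, $(\tilde X_j)_{n\le j<2n}$ has the law of $\e^n$ times a standard
normal vector plus an independent vector. For a standard normal $G$ and any $c\in\R$, we
have $\E F_j(c+\e^nG)\le C_4\e^{-n/2}$. With $\beta:=12M\theta^2$, block $n$ thus
contributes a factor at most
$$\big(1+C_4\beta n\,\e^{C_4\beta n-n/2}\big)^n.$$
If $C_4\beta\le1/4$, the product of these factors is $1+o(1)$. This proves \eqref{SM}.

(3) Let $\mathscr L:=\int\frac{\d\Q^f}{\d\P}\nu(\d f)$. Then $\E\mathscr L=1$, and
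\eqref{SM} gives $\E\mathscr L^2\le1+o(1)$. So $\|\mathscr L-1\|_2=o(1)$. Let $\K_1$ be a
countable dense subset of $\K$. Let $\mathcal B_{j_1}$ be the event that some
$g,g'\in\K_1$ satisfy
$$\|g-g'\|\le\LL^{-j_1},\qquad(u^{0,g}-u^{0,g'})_{t_{j_0}}(\tfrac12)\ge\delta\LL^{-j_0}.$$
Solutions are continuous in probability in the initial value, so \eqref{SEP} gives
$\Q^f(\mathcal B_{j_1})\ge1-o(1)$ for all $f\in\K_0$. Hence
$$\P(\mathcal B_{j_1})\ge\E[\mathscr L1_{\mathcal B_{j_1}}]-\|\mathscr L-1\|_2\ge1-o(1).$$
The same lower bound holds for the event that $\mathcal B_{j_1}$ occurs for infinitely many
$j_1$. On that event, if $t_{j_0}\le T$, the map $g\mapsto u^{0,g}\in E_T$ is not uniformly
continuous on $\K_1$. Since $\K$ is compact, letting $j_0\to\infty$ completes the proof.
\end{proof}

\end{document}
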